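\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\id}{\mathrm{id}}

\title{Separating Approximate from Exact Symmetry\\ Needs Only Linear Algebra and Counting}
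\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model can be made invariant under a finite group $G$ by averaging its translates. Tahmasebi and Weber showed that \emph{exact symmetry} on polynomial features of sufficiently high degree takes all $|G|$ translates, while \emph{approximate symmetry} with error $\varepsilon$ takes $\mathcal{O}(\log|G|/\varepsilon)$. Their proof uses Fourier analysis on $G$, a theorem of Koll\'ar and Tiep, and the matrix Bernstein inequality. We give a short, self-contained proof that uses none of these. The lower bound comes from one linear functional that tells the identity apart from the other group elements. The upper bound comes from counting words in which no letter occurs exactly once. The proof recovers their constants and lowers their degree threshold to a value that is sharp for coordinate permutations. We also show that the symmetric powers in the lower bound must be read formally, as in the original proof: for pointwise products on an arbitrary domain, an extra hypothesis is needed.
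\end{abstract}

\section{Introduction}

Group averaging is a basic tool of \emph{geometric machine learning}. It turns any model into an invariant one without access to its architecture, at the price of one evaluation per group element. For permutations or sign flips of many coordinates this price is out of reach, so in practice one averages over a small sample and accepts some asymmetry.

\citet{tw25} quantified this trade-off through \emph{averaging complexity}, the least number of translates that must be combined to symmetrize every function in a class. They proved that it is $|G|$ for exact symmetry on rich enough polynomial classes, and logarithmic in $|G|$ for approximate symmetry on any class. Both of their arguments split the class into irreducible representations. The first then shows that every irreducible representation occurs and applies Fourier inversion. The second applies a matrix concentration theorem to each block. Since the statement concerns only weighted sums of translates, it is natural to ask: \emph{How much of this machinery does the separation need?}

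\begin{tcolorbox}
The separation, with its explicit degree bounds and constants, follows from elementary linear algebra, the multinomial theorem, and Markov's inequality.
\end{tcolorbox}

Our contributions are as follows.
\begin{itemize}
\item We prove the lower bound by reading off each weight of an exact scheme with an explicit linear functional. Irreducible representations never appear, and the degree threshold improves.
\item We prove the upper bound by an exact count of words. The count takes a few lines and gives the same exponent that was previously obtained from the matrix Bernstein inequality.
\item We show by example that the lower bound can fail for pointwise products under a faithful action, and we give two conditions under which it holds for them.
\end{itemize}

\section{Related Work}

The model and the separation are due to \citet{tw25}. Related separations and sampling bounds have since been obtained for data augmentation \citep{twj26} and test-time symmetrization \citep{tw26}, again through Fourier analysis or operator concentration.

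The lower bound is tied to the classical fact that the symmetric powers of a faithful representation contain every irreducible representation. The degree bound $|G|-1$ appears in \citet{kt23} and is refined by \citet{bd25}. Our proof of that bound is the standard interpolation on a free orbit, as used for instance by \citet{sh26}. The bound in terms of eigenvalues comes from Molien's series. \citet{st14} bounded the degree by that of a common denominator, and \citet{tw25} chose the smaller denominator that we use. We keep the series but extract a single coefficient from it, which removes the multiplicity formula, the comparison of poles, and Fourier inversion. Proving linear independence of the group operators in place of finding irreducible constituents is an idea of \citet{st62}.

The upper bound is a form of the theorem of \citet{ar94} on random Cayley graphs. The usual short proofs \citep{lr04,ls04} quote the operator Chernoff bound of \citet{aw02}, which rests on the Golden--Thompson inequality; see \citet{cm08} for sharper constants. The matrix Bernstein inequality of \citet{tr12} rests on Lieb's concavity theorem. \citet{na10} instead combines a martingale inequality with the uniform smoothness of Schatten norms. \citet{km26} recently gave a new derivation of both Golden--Thompson and Schatten smoothness. Our argument needs none of these inequalities.

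Its closest ancestor is the original trace argument of Alon and Roichman, which follows \citet{bs87}. From them we take the expansion of a trace into words and the use of a letter that occurs once. They reduce a random word and estimate several bad events separately. We center the matrices first and sum over all word lengths, so that no reduction or case analysis is needed and the count has a closed form. The resulting inequality is a matrix analogue of a Hilbert space bound of \citet{ps85}. The tail bound it yields is known, and our contribution there is only the derivation. Finally, passing from $G$ to the data domain one orbit at a time is the transference idea of \citet{ca68}.

\section{Problem Statement}

We work in the model of \citet{tw25}.

\subsection{Preliminaries, Notation, and Background}

A finite group $G$, with identity $\id$ and $|G|\ge2$, acts by homeomorphisms on a space $\cX$ and preserves a Borel measure $\mu$. It acts on functions by $(gf)(x)\coloneqq f(g^{-1}x)$. A \emph{function class} is a finite-dimensional space $\cF\subseteq L^2(\cX)$ of continuous real functions that is stable under $G$. We write $\rho(g)$ for the action of $g$ on $\cF$, and $\E_g$ for the uniform average over $G$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the operator norm of a matrix. We set $[n]\coloneqq\{1,\dots,n\}$, and $[t^j]$ extracts the coefficient of $t^j$ from a power series. Logarithms are natural.

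\subsection{Averaging Schemes}

\begin{definition}[Averaging Scheme]
A \emph{scheme} is a map $\omega:G\to\R$ with $\sum_g\omega(g)=1$; negative weights are allowed. Its \emph{size} is the cardinality of its support, and it acts by $\E_\omega f\coloneqq\sum_g\omega(g)\,gf$.
\end{definition}

\subsection{Averaging Complexity}

The asymmetry of a function is measured by $\Delta(f)\coloneqq\E_g\|f-gf\|^2$.

\begin{definition}[Averaging Complexity]
Let $\varepsilon>0$. On a class $\cF$, a scheme $\omega$ is
\begin{itemize}
\item \emph{exact} if $g\,\E_\omega f=\E_\omega f$ for all $f\in\cF$ and $g\in G$;
\item \emph{$\varepsilon$-weak} if $\Delta(\E_\omega f)\le\varepsilon\Delta(f)$ for all $f\in\cF$;
\item \emph{$\varepsilon$-strong} if $\|\E_\omega f-g\,\E_\omega f\|^2\le\varepsilon\Delta(f)$ for all $f\in\cF$ and $g\in G$.
\end{itemize}
The least sizes of such schemes are $\AC^{\mathrm{ex}}(\cF)$, $\AC^{\mathrm{wk}}(\cF,\varepsilon)$, and $\AC^{\mathrm{st}}(\cF,\varepsilon)$.
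\end{definition}

The uniform scheme is exact, so all three are at most $|G|$.

\section{Main Results}

\subsection{Assumptions and Definitions}

The following assumption is needed only for the lower bound.

\begin{assumption}[Faithful Group Action]\label{assm}
$\rho(g)\ne I$ for every $g\ne\id$.
\end{assumption}

\begin{definition}[Symmetric Tensor Powers]
Let $\Sym^j(\cF)$ be the space of homogeneous polynomials of degree $j$ whose indeterminates form a basis of $\cF$, and let
\[
\cP_k\coloneqq\bigoplus_{j=0}^k\Sym^j(\cF).
\]
An element $g$ acts on $\cP_k$ by applying $\rho(g)$ to each indeterminate.
\end{definition}

Equivalently, $\cP_k$ consists of the polynomial functions of degree at most $k$ on the dual space $\cF^*$, and $(gp)(v)=p(g^{-1}v)$ for the dual action. With an invariant Gaussian measure on $\cF^*$, it is itself a function class. When $\cF$ is the class of linear functions on $\R^d$, it is the usual space of polynomials of degree at most $k$.

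For $\lambda\in\mathbb{C}$, let $M_\lambda$ be the largest multiplicity of $\lambda$ as an eigenvalue of any $\rho(g)$. Only finitely many $M_\lambda$ are nonzero, and $M_1=\dim\cF$.

\subsection{An Exponential Separation}

\begin{theorem}[Exact Symmetry]\label{thm:ex}
Under Assumption~\ref{assm},
\[
\AC^{\mathrm{ex}}(\cP_k)=|G|
\qquad\text{for all}\qquad
k\ge\K\coloneqq\min\Big\{|G|-1,\ \sum_{\lambda\ne1}M_\lambda\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:ex}. The threshold of \citet{tw25} is $\min\{|G|,\sum_\lambda M_\lambda-1\}$. Here the first entry is smaller by $1$ and the second by $\dim\cF-1$.

\begin{example}
Let $S_d$ permute the coordinates of $\R^d$, and let $\cF$ be the linear functions. A root of unity $\lambda$ of order $q$ occurs in $\rho(g)$ once for each cycle of $g$ whose length is divisible by $q$. Hence $M_\lambda=\lfloor d/q\rfloor=\#\{j\in[d]:\lambda^j=1\}$, and
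\[
\sum_{\lambda\ne1}M_\lambda=\sum_{j=1}^d(j-1)=\frac{d(d-1)}2,
\]
compared with the earlier $d(d+1)/2-1$. This value is sharp. A monomial of lower degree has two equal exponents and so is fixed by a transposition. Its average over the $d!/2$ even permutations is therefore already symmetric.
\end{example}

The definition of symmetric powers in \citet{tw25} is phrased with pointwise products on $\cX$, while their proof applies Molien's formula, which concerns the formal powers above. To compare the two, let $v_x\in\cF^*$ be evaluation at $x$. The pointwise products of at most $k$ members of $\cF$ span
\[
\cP_k|_{\cX}\coloneqq\{x\mapsto p(v_x):p\in\cP_k\}.
\]

\begin{proposition}[Pointwise Products]\label{prop:pt}
Under Assumption~\ref{assm}, $\AC^{\mathrm{ex}}(\cP_k|_{\cX})=|G|$ in each of these cases:
\begin{itemize}
\item[(a)] $k\ge\K$, and no nonzero homogeneous polynomial of degree at most $\K$ vanishes at every $v_x$;
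\item[(b)] $k\ge|G|-1$, and some $v_x$ is fixed by no $g\ne\id$.
\end{itemize}
Assumption~\ref{assm} alone is not enough: for each $d\ge3$ there is a faithful class for $S_d$ with $\AC^{\mathrm{ex}}(\cP_k|_{\cX})\le d<d!$ for all $k$.
\end{proposition}

The proof is in Appendix~\ref{app:pt}. Condition (a) says that formal and pointwise powers agree up to degree $\K$, an identification that the original proof makes implicitly. It holds for linear functions on $\R^d$ or on a sphere.

\begin{theorem}[Approximate Symmetry]\label{thm:approx}
For every function class $\cF$ and every $\varepsilon>0$,
\[
\AC^{\mathrm{wk}}(\cF,\varepsilon)\le\Big\lceil\frac83\cdot\frac{\log(2|G|)}{\varepsilon}\Big\rceil,
\qquad
\AC^{\mathrm{st}}(\cF,\varepsilon)\le\Big\lceil\frac{16}3\cdot\frac{\log(2|G|)}{\varepsilon}\Big\rceil.
\]
Moreover, for $\varepsilon\le1$, the empirical distribution of $n$ independent uniform elements of $G$ fails to be $\varepsilon$-weak with probability at most $2(|G|-1)e^{-3n\varepsilon/8}$.
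\end{theorem}

The proof is in Appendix~\ref{app:approx}. The corresponding constants of \citet{tw25} are $8/3$ and $32/3$. Applying both theorems to $\cP_k$ gives the separation.

\begin{tcolorbox}
For a faithful action and $k\ge\K$, exact symmetry on $\cP_k$ costs $|G|$ translates, while weak or strong approximate symmetry costs $\mathcal{O}_\varepsilon(\log|G|)$.
\end{tcolorbox}

\begin{remark}
\citet{tw25} also show that the logarithm is needed for $G=\{\pm1\}^d$. This can be seen directly. Let $G$ act by sign flips on the polynomials of degree at most $d$ on $\R^d$, with Gaussian measure. If $\omega$ has size less than $d$, linear algebra over $\mathbb{F}_2$ gives a nonempty $J\subseteq[d]$ with $\prod_{j\in J}g_j=1$ on the support of $\omega$. Then $\E_\omega$ fixes the non-invariant function $\prod_{j\in J}x_j$, so $\omega$ is not $\varepsilon$-weak for any $\varepsilon<1$.
\end{remark}

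\section{Proof Sketch}

\subsection{Proof Sketch for Theorem~\ref{thm:ex}}

Suppose a linear functional on operators is nonzero at $\id$ and zero at every other group element. Applied to $h^{-1}\E_\omega$, it returns a fixed nonzero multiple of $\omega(h)$. For an exact scheme, $h^{-1}\E_\omega$ does not depend on $h$, so all weights are equal. Interpolation on an orbit gives such a functional in degree $|G|-1$. A linear combination of traces gives one in degree $\sum_{\lambda\ne1}M_\lambda$.

\subsection{Proof Sketch for Theorem~\ref{thm:approx}}

On each orbit, a random scheme acts on the non-invariant part of a function as $S/n$, where $S$ is a sum of $n$ independent mean-zero orthogonal matrices of size $|G|-1$. Expand $\Tr\big((S^\top S)^p\big)$ into words. A word in which some letter occurs exactly once has mean zero, and any other word contributes at most $|G|-1$. These other words have exponential generating function $(e^\theta-\theta)^n$. Since $e^\theta-\theta$ has no linear term, Markov's inequality gives a Gaussian tail for $\|S\|$.

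\section{Conclusion and Future Directions}

Both halves of the separation can be proved without decomposing the function class, and doing so loses nothing in the bounds. We leave open whether the degree $|G|-1$ in Proposition~\ref{prop:pt}(b) can be lowered to $\K$. The trace argument does not settle this, because relations among the features change the traces.

\begin{thebibliography}{99}
\bibitem[Ahlswede and Winter(2002)]{aw02} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory}, 48(3):569--579, 2002.
\bibitem[Alon and Roichman(1994)]{ar94} N.~Alon and Y.~Roichman. Random Cayley graphs and expanders. \emph{Random Structures Algorithms}, 5(2):271--284, 1994.
\bibitem[Blum-Smith and Derksen(2025)]{bd25} B.~Blum-Smith and H.~Derksen. Generic orbits, normal bases, and generation degree for fields of rational invariants. arXiv:2506.05650, 2025.
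\bibitem[Broder and Shamir(1987)]{bs87} A.~Broder and E.~Shamir. On the second eigenvalue of random regular graphs. In \emph{FOCS}, 1987.
\bibitem[Calder\'on(1968)]{ca68} A.~P. Calder\'on. Ergodic theory and translation-invariant operators. \emph{Proc. Natl. Acad. Sci. USA}, 59:349--353, 1968.
\bibitem[Christofides and Markstr\"om(2008)]{cm08} D.~Christofides and K.~Markstr\"om. Expansion properties of random Cayley graphs and vertex transitive graphs via matrix martingales. \emph{Random Structures Algorithms}, 32(1):88--100, 2008.
\bibitem[Koll\'ar and Tiep(2023)]{kt23} J.~Koll\'ar and P.~H. Tiep. Symmetric powers. arXiv:2303.15596, 2023.
\bibitem[Kumar and Meka(2026)]{km26} R.~Kumar and R.~Meka. A non-commutative binomial theorem, extensions, and applications. arXiv:2611.33774, 2026.
\bibitem[Landau and Russell(2004)]{lr04} Z.~Landau and A.~Russell. Random Cayley graphs are expanders: a simple proof of the Alon--Roichman theorem. \emph{Electron. J. Combin.}, 11(1):R62, 2004.
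\bibitem[Loh and Schulman(2004)]{ls04} P.-S. Loh and L.~J. Schulman. Improved expansion of random Cayley graphs. \emph{Discrete Math. Theor. Comput. Sci.}, 6(2):523--528, 2004.
\bibitem[Naor(2010)]{na10} A.~Naor. On the Banach space valued Azuma inequality and small set isoperimetry of Alon--Roichman graphs. arXiv:1009.5695, 2010.
\bibitem[Pinelis and Sakhanenko(1985)]{ps85} I.~F. Pinelis and A.~I. Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.}, 30:143--148, 1985.
\bibitem[Shayestehfar(2026)]{sh26} M.~Shayestehfar. Graded representation theory of equivariant neural networks. arXiv:2609.25776, 2026.
\bibitem[B.~Steinberg(2014)]{st14} B.~Steinberg. On the Burnside--Brauer--Steinberg theorem. arXiv:1409.7632, 2014.
\bibitem[R.~Steinberg(1962)]{st62} R.~Steinberg. Complete sets of representations of algebras. \emph{Proc. Amer. Math. Soc.}, 13:746--747, 1962.
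\bibitem[Tahmasebi and Weber(2025)]{tw25} B.~Tahmasebi and M.~Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. arXiv:2512.11855, 2025.
\bibitem[Tahmasebi and Weber(2026)]{tw26} B.~Tahmasebi and M.~Weber. Test-time symmetrization: scaling laws for model-agnostic learning under structure. arXiv:2611.24032, 2026.
\bibitem[Tahmasebi et~al.(2026)]{twj26} B.~Tahmasebi, M.~Weber, and S.~Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418, 2026.
\bibitem[Tropp(2012)]{tr12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:ex}}\label{app:ex}

\begin{proof}
View the elements of $G$ as operators on $\cP_k$. It suffices to find a linear functional $L$ on their span such that
\begin{equation}\label{eq:test}
L(\id)\ne0,\qquad L(g)=0\quad\text{for all }g\ne\id.
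\end{equation}
Indeed, an exact scheme satisfies $h^{-1}\E_\omega=\E_\omega$ for all $h\in G$. Applying $L$ gives $\omega(h)L(\id)=\omega(\id)L(\id)$, so $\omega$ is uniform and has size $|G|$.

\emph{Case $k\ge|G|-1$.} By faithfulness, each $g\ne\id$ fixes only a proper subspace of $\cF^*$. Choose $v$ outside these finitely many subspaces. Let $p$ be a product of $|G|-1$ affine functions, one for each $g\ne\id$, vanishing at $g^{-1}v$ but not at $v$. Put $L(T)\coloneqq(Tp)(v)$. Then $L(g)=p(g^{-1}v)$, which gives \eqref{eq:test}.

\emph{Case $k\ge D\coloneqq\sum_{\lambda\ne1}M_\lambda$.} Let $m\coloneqq\dim\cF$ and $R(t)\coloneqq\prod_{\lambda\ne1}(1-\lambda t)^{M_\lambda}$, a polynomial of degree $D$. Put
\[
L(T)\coloneqq[t^D]\ (1-t)^{m-1}R(t)\sum_{j=0}^{D}\Tr\big(T|_{\Sym^j(\cF)}\big)\,t^j.
\]
Having finite order, $\rho(g)$ is diagonalizable over $\mathbb{C}$, with nonzero eigenvalues $\lambda_1,\dots,\lambda_m$. The monomials in an eigenbasis are eigenvectors of $g$, so its trace on $\Sym^j(\cF)$ is
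\[
\sum_{a_1+\dots+a_m=j}\lambda_1^{a_1}\cdots\lambda_m^{a_m}=[t^j]\prod_{i=1}^m\frac1{1-\lambda_it}.
\]
Therefore
\[
L(g)=[t^D]\ \frac{(1-t)^{m-1}R(t)}{\prod_{i=1}^m(1-\lambda_it)}.
\]
If $g\ne\id$, then at most $m-1$ of the $\lambda_i$ equal $1$, by faithfulness, and at most $M_\lambda$ equal any other $\lambda$. The fraction is thus a polynomial of degree $D-1$, and $L(g)=0$. If $g=\id$, the fraction is $R(t)/(1-t)$. Its coefficient of $t^D$ is the sum of all coefficients of $R$, so $L(\id)=R(1)\ne0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

We use the following claim, which is proved in Appendix~\ref{app:claim}.

\begin{claim}\label{claim}
Let $U_1,\dots,U_n$ be independent random real $N\times N$ matrices with $\E U_i=0$ and $\|U_i\|\le1$, and let $S\coloneqq\sum_iU_i$. For $0<\varepsilon\le1$,
\[
\mathbb{P}\big(\|S\|>n\sqrt\varepsilon\big)\le2Ne^{-3n\varepsilon/8}.
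\]
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For $f\in L^2(\cX)$, let $f_0\coloneqq f-\E_g[gf]$. Then $f-gf=f_0-gf_0$ and $\E_g[gf_0]=0$. Expanding the square and using the triangle inequality give, respectively,
\begin{equation}\label{eq:delta}
\Delta(f)=2\|f_0\|^2,\qquad\|f-gf\|^2\le4\|f_0\|^2=2\Delta(f).
\end{equation}
By the second relation, applied to $\E_\omega f$, every $(\varepsilon/2)$-weak scheme is $\varepsilon$-strong. So only the weak bound needs proof. We may assume $\varepsilon\le1$, since otherwise the point mass at $\id$ is $\varepsilon$-weak.

Let $V$ be the space of real functions on $G$ with mean zero, with squared norm $\E_h|\phi(h)|^2$. Draw $g_1,\dots,g_n$ independently and uniformly from $G$, and let $\omega$ be their empirical distribution. The maps $(U_i\phi)(h)\coloneqq\phi(g_i^{-1}h)$ are isometries of $V$, and $\E U_i=0$ because $g_i^{-1}h$ is uniform. By Claim~\ref{claim}, we have $\|S/n\|^2\le\varepsilon$ except with probability at most $2(|G|-1)e^{-3n\varepsilon/8}$. This is less than $1$ once $n\ge8\log(2|G|)/(3\varepsilon)$.

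Suppose that $\|S/n\|^2\le\varepsilon$. For each $x\in\cX$, the function $h\mapsto f_0(hx)$ lies in $V$, and $S/n$ sends it to $h\mapsto(\E_\omega f_0)(hx)$. Hence
\[
\E_h\big|(\E_\omega f_0)(hx)\big|^2\le\varepsilon\,\E_h\big|f_0(hx)\big|^2.
\]
Integrating against the invariant measure $\mu$ gives $\|\E_\omega f_0\|^2\le\varepsilon\|f_0\|^2$. Since $(\E_\omega f)_0=\E_\omega f_0$, the first relation in \eqref{eq:delta} shows that $\omega$ is $\varepsilon$-weak.
\end{proof}

\subsection{Proof of Claim~\ref{claim}}\label{app:claim}

\begin{proof}
Let $W_\ell$ be the number of words in $[n]^\ell$ in which no letter occurs exactly once. There are $\ell!/(a_1!\cdots a_n!)$ words with letter counts $a_1,\dots,a_n$, so
\[
\sum_{\ell\ge0}W_\ell\frac{\theta^\ell}{\ell!}=\Big(\sum_{a\ge0,\ a\ne1}\frac{\theta^a}{a!}\Big)^n=(e^\theta-\theta)^n.
\]
For every integer $p\ge0$,
\[
\|S\|^{2p}\le\Tr\big((S^\top S)^p\big)=\sum_{w\in[n]^{2p}}\Tr\big(U_{w_1}^\top U_{w_2}\cdots U_{w_{2p-1}}^\top U_{w_{2p}}\big).
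\]
If a letter $i$ occurs exactly once in $w$, the term is linear in $U_i$ and has mean zero by independence. Every other term is at most $N$, being the trace of a matrix of norm at most $1$. Thus $\E\|S\|^{2p}\le NW_{2p}$. Multiplying by $\theta^{2p}/(2p)!$ and summing over $p$ gives, for $\theta\ge0$,
\[
\E\cosh(\theta\|S\|)\le N(e^\theta-\theta)^n.
\]
Take $\theta=\frac34\sqrt\varepsilon\le\frac34$. Then $e^\theta-\theta\le1+\frac{\theta^2}2\sum_{j\ge0}(\theta/3)^j\le1+\frac23\theta^2\le e^{3\varepsilon/8}$. By Markov's inequality and $\cosh y\ge e^y/2$,
\[
\mathbb{P}\big(\|S\|>n\sqrt\varepsilon\big)\le\frac{Ne^{3n\varepsilon/8}}{\cosh(3n\varepsilon/4)}\le2Ne^{-3n\varepsilon/8}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:pt}}\label{app:pt}

\begin{proof}
Since $gv_x=v_{gx}$, the map $\cP_k\to\cP_k|_{\cX}$ commutes with the action of $G$.

(a) Let $\omega$ be exact on $\cP_k|_{\cX}$, and let $p\in\Sym^j(\cF)$ with $j\le\K$. For each $g$, the homogeneous polynomial $g\,\E_\omega p-\E_\omega p$ vanishes at every $v_x$ and is therefore zero. So $\omega$ is exact on $\cP_{\K}$, and Theorem~\ref{thm:ex} applies.

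(b) Take $v=v_x$ in the first case of Appendix~\ref{app:ex}, and let $f(y)\coloneqq p(v_y)$. Then $L(T)\coloneqq(Tf)(x)$ satisfies \eqref{eq:test} for the operators on $\cP_k|_{\cX}$, so every exact scheme is uniform.

For the last assertion, let $\cX\subset\R^d$ be the union of the segments from the origin to the standard basis vectors $e_1,\dots,e_d$, with length measure. Let $S_d$ permute the coordinates, and let $\cF$ be the span of $x_1,\dots,x_d$. This action is faithful. Let $\omega$ be uniform on the $d$ cyclic shifts. For any function $f$ on $\cX$ and any $s\in[0,1]$,
\[
(\E_\omega f)(se_i)=\frac1d\sum_{j=1}^df(se_j),
\]
which does not depend on $i$. Hence $\omega$ is a scheme of size $d$ that is exact on every $\cP_k|_{\cX}$.
\end{proof}

\end{document}
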